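\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\dimH}{dim_H}
\DeclareMathOperator{\dimP}{dim_P}
\DeclareMathOperator{\dimloc}{dim_{loc}}
\DeclareMathOperator{\Dimloc}{Dim_{loc}}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diag}{diag}
\newcommand{\id}{\mathrm{id}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
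\newcommand{\cH}{\mathcal{H}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bm}{\mathbf{m}}

\title{Algorithmic Dimension Is Classical up to a Change of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We define an explicit probability measure $\gamma$ on $\R^n$ by a random walk with elementary arithmetic steps. We prove that, after one quasi-Lipschitz change of coordinates, the classical local dimensions of $\gamma$ equal the algorithmic dimensions at every point. We also prove that any two relativizations of Kolmogorov complexity on $\R^n$ are conjugate by a quasi-Lipschitz homeomorphism, with error $O(r^{17/18})$ at precision $r$, uniformly on bounded sets. Both results are instances of our main theorem, a uniqueness theorem for finite measures that absorb the steps of the walk. The homeomorphisms need not be computable. As consequences, we obtain point-to-set principles in which homeomorphisms replace oracles, and explicit universal sets for each Hausdorff and packing dimension.
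\end{abstract}

\section{Introduction}

The point-to-set principle~\cite{LutLut18} computes the Hausdorff and packing dimensions of a subset of $\R^n$ from the Kolmogorov complexities of its points, relative to a suitable oracle. Its success in proving classical theorems raises the question of how much of the geometry of Kolmogorov complexity is due to computation. J.~Lutz and N.~Lutz~\cite{LutLut20}, building on~\cite{Lutz17}, approached this question through the outer measure $\bkappa(E)=\sup\{2^{-\K(q)}\mid q\in E\cap\Q^n\}$. They showed that the algorithmic dimensions are the local dimensions of any \emph{locally optimal} outer measure, such as $\bkappa$ or Levin's $\bm$. They also recast the point-to-set principle as a minimization over the relativized outer measures $\bkappa^A$.

Local optimality is itself defined in terms of computation, so two questions remain. Does any classical measure have the local geometry of $\bkappa$? And does the geometry of $\bkappa^A$ depend on the oracle $A$?

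We answer both questions, for every $n$, up to \emph{quasi-Lipschitz} homeomorphisms of $\R^n$. These maps distort a small distance $\delta$ by a factor $\delta^{o(1)}$, so they preserve the Hausdorff and packing dimensions of all sets. We define a probability measure $\gamma$ by a random walk whose steps are integer translations, rational linear maps, and integer and fractional parts. We then find a quasi-Lipschitz homeomorphism $h$ such that the complexity of $x$ at precision $r$ satisfies
\[\K_r(x)=\log\frac1{\gamma(B(h(x),2^{-r}))}+O(r^{17/18}).\]
For every oracle $A$ we also find a quasi-Lipschitz homeomorphism $h_A$ such that
\[\K^A_r(x)=\K_r(h_A(x))+O(r^{17/18}).\]
These estimates hold at all points, uniformly on bounded sets. In particular, the partition of $\R^n$ by algorithmic dimension, whose topology was studied in~\cite{LutWei08}, has the same homeomorphism type for all oracles, and this is the type of the multifractal decomposition of $\gamma$. We do not assert that the homeomorphisms are computable or bi-Lipschitz.

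Several earlier results replace the oracle in the point-to-set principle by another auxiliary object. Cutler's weak duality principle~\cite{Cutl95}, which predates it, varies a measure. Mayordomo~\cite{Mayo22} varies an enumeration of a dense subset of $[0,1)$, and Miyabe~\cite{Miya26} varies a code for balls. These results compute the dimension of a set, but do not compare two complexity functions point by point. On the geometric side, Mattila and Saaranen~\cite{MatSaa09} construct bi-Lipschitz maps of $\R^n$ that move Ahlfors--David regular sets of small dimension into other regular sets. Balka and Keleti~\cite{BalKel23} obtain a compact space as a Lipschitz image of a subset of any compact space whose Hausdorff dimension exceeds its upper box dimension. Our problem requires one invertible map that treats all points and all dimensions at once, with estimates in both directions.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:abs} introduces \emph{absorbing} measures, a classically defined family that contains $\gamma$ and every $\bm^A$. Section~\ref{sec:comp} is the technical core. It shows that a homeomorphism of small distortion can carry the heavy points of an arbitrary measure to heavy points of an absorbing measure, while fixing a prescribed set. Section~\ref{sec:conj} deduces our main theorem, that any two absorbing measures are conjugate. Section~\ref{sec:p2s} gives the point-to-set principles and universal sets. It also shows that the conjugacy cannot in general be obtained by applying one map to each coordinate.

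The proof adapts several standard devices: Calder\'on--Zygmund stopping intervals, arithmetic coding, decomposition into sets with uniform branching, McShane's formula for Lipschitz extensions, and Cantor's back-and-forth method. The random perturbation in Lemma~\ref{lem:decouple} plays the role that a random direction plays in projection theorems.

\section{Dimensions and Changes of Coordinates}\label{sec:prelim}

Fix $n\geq1$. Logarithms are base 2, $t^+=\max\{t,0\}$, and $e_1,\ldots,e_n$ is the standard basis. We write $|\cdot|$ for the maximum norm, $d$ for the associated distance (with $d(x,\emptyset)=\infty$), and $B(x,\delta)$ for the closed ball in this norm.

For an oracle $A\subseteq\N$ and $q\in\Q^n$, let $\K^A(q)$ be the prefix complexity and $\bm^A(q)$ the universal probability of $q$ relative to $A$. We use two standard facts~\cite{LiVit19}. First, every summable, nonnegative function on $\Q^n$ that is lower semicomputable relative to $A$ is at most a constant multiple of $\bm^A$. Second, Levin's coding theorem says that $\K^A(q)=\log(1/\bm^A(q))+O(1)$. We regard $\bm^A$ as an atomic measure on $\R^n$.

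Let $\K^A_r(x)$ be the least value of $\K^A(q)$ over rational points $q$ at Euclidean distance less than $2^{-r}$ from $x$. The \emph{algorithmic dimensions} of $x$ relative to $A$ are
\[\dim^A(x)=\liminf_{r\to\infty}\frac{\K^A_r(x)}r\qquad\text{and}\qquad\Dim^A(x)=\limsup_{r\to\infty}\frac{\K^A_r(x)}r.\]
We omit $A$ when it is empty. The \emph{local dimensions} $\dimloc\mu(x)$ and $\Dimloc\mu(x)$ of a finite measure $\mu$ are the lower and upper limits of $\frac1r\log\frac{1}{\mu(B(x,2^{-r}))}$.

A set or measure is \emph{periodic} if it is invariant under translation by $\Z^n$. A map $h:\R^n\to\R^n$ is \emph{periodic} if it commutes with these translations. The \emph{distortion} $D(h)$ of a bi-Lipschitz homeomorphism is the least $D\geq 0$ such that
\[2^{-D}|x-y|\leq|h(x)-h(y)|\leq2^D|x-y|\qquad\text{for all }x,y.\]
We write $\|g-h\|=\sup_x|g(x)-h(x)|$.

\begin{definition}[cf.~\cite{Xi07}]
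A homeomorphism $h$ of $\R^n$ is \emph{quasi-Lipschitz} if
\[\frac{\log|h(x)-h(y)|}{\log|x-y|}\to1\]
uniformly as $|x-y|\to0$. We write $\cH$ for the group of periodic quasi-Lipschitz homeomorphisms of $\R^n$.
\end{definition}

Each $h\in\cH$ and its inverse are locally H\"older with every exponent less than 1. Hence $h$ preserves the Hausdorff dimension $\dimH$ and the packing dimension $\dimP$ of every set.

\section{Absorbing Measures}\label{sec:abs}

The \emph{elementary maps} $f:\R^n\to\R^n$ and their \emph{weights} $p(f)$ are given by the following list. A map that occurs more than once is counted separately each time.
\begin{enumerate}[(1)]
\item Translation by $ae_i$, for $a\in\Z$, has weight $(1+|a|)^{-1}(\log(2+|a|))^{-2}$.
\item Multiplication of the $i$th coordinate by $2^k$, for $k\in\Z$, has weight $(1+k^2)^{-1}$.
\item A linear map $M\in GL_n(\Q)$ has weight $\hgt(M)^{-3n^2}$, where $\hgt(M)$ is the largest absolute value of a numerator or denominator of an entry in lowest terms.
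\item The coordinatewise maps $x\mapsto\lfloor x\rfloor$ and $x\mapsto x-\lfloor x\rfloor$ have weight 1.
\end{enumerate}
There are $O(k^{2n^2-1})$ matrices with $\hgt(M)=k$, so the weights have a finite sum.

\begin{definition}
A finite, nonzero Borel measure $\mu$ on $\R^n$ is \emph{absorbing} if there is a constant $c_\mu>0$ such that
\[\mu(E)\geq c_\mu\, p(f)\,\mu(f^{-1}(E))\]
for all elementary maps $f$ and Borel sets $E$. We abbreviate this as $\mu\geq c_\mu p(f)f_*\mu$.
\end{definition}

\begin{construction}\label{con:gamma}
Let $X_0=0$, and obtain $X_{t+1}$ from $X_t$ by applying an elementary map, chosen independently with probability proportional to its weight. Define
\[\gamma(E)=\sum_{t=0}^\infty2^{-t-1}\Pr[X_t\in E].\]
\end{construction}

\begin{observation}\label{obs:examples}
The measure $\gamma$ is absorbing, and so is $\bm^A$ for every oracle $A$.
\end{observation}
\begin{proof}
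By construction, $\gamma\geq\sum_fp(f)f_*\gamma\big/\big(2\sum_fp(f)\big)$. The finite measure $\sum_fp(f)f_*\bm^A$ on $\Q^n$ is lower semicomputable relative to $A$, so it is at most a constant multiple of $\bm^A$.
\end{proof}

We rescale absorbing measures to have total mass 1. Implicit constants may depend on $n$ and on the absorbing measures under discussion. It is convenient to work modulo $\Z^n$, so for an absorbing measure $\mu$ and a real $r\geq0$ we put
\[I_\mu(x,r)=\log\frac1{\mu(B(x,2^{-r})+\Z^n)}\qquad\text{and}\qquad w_\mu(x)=\log\frac1{\mu(x+\Z^n)}.\]
Then $I_\mu(x,r)$ is nondecreasing in $r$, vanishes at $r=0$, and is at most $w_\mu(x)$.

Give each elementary map $f$ the \emph{price} $\log\frac1{c_\mu p(f)}\geq0$. If $F$ is a composition of elementary maps of total price $k$, then $\mu\geq2^{-k}F_*\mu$. For $v\in\Q^n$, let $\cost(v)$ be the infimum of the total prices of compositions that equal translation by $v$.

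\begin{observation}\label{obs:cost}
Let $\mu$ be absorbing and $R\geq2$.
\begin{enumerate}[(i)]
\item $w_\mu(x+v)\leq w_\mu(x)+\cost(v)$, and $\cost(u+v)\leq\cost(u)+\cost(v)$.
\item $\cost(Mv)\leq\cost(v)+O(\log(2\hgt(M)))$ for $M\in GL_n(\Q)$. If $M$ is diagonal with entries $2^{k_i}$, where $k_i\in\Z$ and $|k_i|=O(R)$, then $\cost(Mv)\leq\cost(v)+O(\log R)$.
\item $\cost(a2^ke_i)\leq\log(1+|a|)+O(\log R)$ for integers $a,k$ with $|a|\leq2^{O(R)}$ and $|k|=O(R)$.
\item If $P$ is a product of half-open dyadic intervals with lengths between $2^{-2R}$ and $1$, and $c$ is its lower corner, then $w_\mu(c)\leq\log(1/\mu(P+\Z^n))+O(\log R)$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (i) is immediate. For (ii), conjugate translation by $v$ with $M$, and use either $\hgt(M^{-1})\leq(2\hgt(M))^{O(1)}$ or maps of type (2). Part (iii) follows from (ii) and the weight in (1). For (iv), dilate the coordinates so that $P$ becomes a unit cube, take integer parts, and undo the dilation. This maps $P+\Z^n$ into $c+\Z^n$.
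\end{proof}

\begin{lemma}\label{lem:reg}
Let $\mu$ be absorbing, $R\geq2$, and $r,r'\in[0,2R]$. If $0\leq s\leq r$ and $|x-x'|\leq2^{-s}$, then there is a rational point $q\in B(x',2^{-r'})$ with
\[I_\mu(x',r')\leq w_\mu(q)\leq I_\mu(x,r)+n(r'-s)^++O(\log R).\]
\end{lemma}
\begin{proof}
The first inequality holds for every point of the ball. Let $t=\lfloor s\rfloor$. The ball $B(x,2^{-r})$ meets at most $3^n$ dyadic cubes of side $2^{-t}$. By Observation~\ref{obs:cost}(iv), the corner $c$ of one of them has $w_\mu(c)\leq I_\mu(x,r)+O(\log R)$. Let $t'=\max\{t,\lceil r'\rceil\}$, and let $q$ be a point of $2^{-t'}\Z^n$ nearest to $x'$. The coordinates of $2^{t'}(q-c)$ are integers of size $O(2^{(r'-s)^+})$. Now apply Observation~\ref{obs:cost}(i) and (iii).
\end{proof}

Two special cases are worth noting. Taking $r=s=0$ gives $I_\mu(x,R)=O(R)$ for all $x$. Taking $x'=x$ and $r'=s=r$ shows that every ball contains an atom that accounts for its mass up to a polynomial factor.

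\begin{corollary}\label{cor:deperiod}
If $\mu$ is absorbing and $A$ is an oracle, then for all $x\in\R^n$ and $r\geq2$,
\begin{align*}
\log(1/\mu(B(x,2^{-r})))&=I_\mu(x,r)+O(\log r+\log(2+|x|)),\\
\K^A_r(x)&=I_{\bm^A}(x,r)+O(\log r+\log(2+|x|)).
\end{align*}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:reg} gives a rational $q\in B(x,2^{-r})$ with $w_\mu(q)\leq I_\mu(x,r)+O(\log r)$. The fractional part followed by $n$ integer translations maps $q+\Z^n$ to $q$, at price $O(\log(2+|x|))$. This gives the first estimate, both for the mass of the ball and for the mass of its heaviest rational atom. The second follows from the coding theorem. Passing to Euclidean balls shifts $r$ by a constant, which by Lemma~\ref{lem:reg} changes $I_\mu$ by $O(\log r)$.
\end{proof}

\section{Compression by Homeomorphisms}\label{sec:comp}

Fix an absorbing measure $\nu$, to which all costs in this section refer. Let $N$ be a sufficiently large power of 2, and put
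\[R=N^6,\quad R_0=(N/2)^6,\quad L=N^5,\quad\ell=N^4,\quad\ell_0=N^3,\quad\beta=2^\ell,\quad\Lambda=2^{N^2}.\]
We will compress the binary digits of a point between precisions $R_0$ and $R$, in blocks of length $\ell$. The first lemma handles one block of one coordinate. The slopes that it uses are at most $\Lambda^2$, which is much smaller than $\beta$.

\begin{lemma}\label{lem:line}
Let $\pi:\{0,\ldots,3\beta-1\}\to[0,1]$ have sum at most 1. There is an increasing homeomorphism $\varphi$ of $\R$ with the following properties.
\begin{enumerate}[(i)]
\item $0\leq\varphi(x)-x\leq\beta/8$ for all $x$.
\item $\varphi(\Z)\subseteq\Z$, and on each $[m,m+1]$, $m\in\Z$, the map $\varphi$ is affine with slope in $\{1,\ldots,\Lambda^2\}$.
\item $\cost(\varphi(m)e_i)\leq\log(1/\pi(m))+O(N^2\log N)$ for $0\leq m<3\beta$ and $1\leq i\leq n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard $\pi(m)$ as the mass of the \emph{cell} $[m,m+1]$. In this proof an \emph{interval} $J$ is a union of consecutive cells of $[0,3\beta]$, with length $|J|$ and mass $\pi(J)$.

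\medskip\noindent\emph{Claim.} If $\alpha>0$ and $\pi(J)\leq\alpha|J|$, then there is a nondecreasing $(\Lambda^2/2)$-Lipschitz function $G:J\to[0,4\pi(J)/\alpha]$ with the following property. Let $[m,m+1]\subseteq J$ and $k\in\N$, where $k=0$ or $\pi(m)\geq\alpha(4\Lambda)^k$. Then there are $a_1,\ldots,a_k,d_1,\ldots,d_k\in\N$ and a real $v\geq0$ with
\begin{equation}\label{eq:expansion}
m-\min J+G(m)=v+\sum_{i=1}^ka_i2^{d_i}\qquad\text{and}\qquad(1+v)\prod_{i=1}^k(1+a_i)\leq\frac{6^{k+1}|J|}{\Lambda^k}.
\end{equation}

We prove the claim by induction on $|J|$. Let $\omega(t)=t\big(2-\frac{\log t}{2\ell}\big)$. On $[1,3\beta]$ we have $t\leq\omega(t)\leq2t$ and $\omega'\leq2$. Call an interval $J'\subseteq J$ \emph{heavy} if $\pi(J')\geq\alpha\Lambda\,\omega(|J'|)$. Among the families of heavy intervals that pairwise share no cell, choose one with the greatest total length and, subject to this, with the fewest members. Call its members $J_s$ and their lengths $t_s$. Every cell of mass at least $2\alpha\Lambda$ lies in a member, and
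\begin{equation}\label{eq:total}
\sum_st_s\leq\frac{\pi(J)}{\alpha\Lambda}\leq\frac{|J|}\Lambda.
\end{equation}

Let $u(x)$ be the length of $[\min J,x]\setminus\bigcup_sJ_s$, and let $u_s$ be the value of $u$ on $J_s$. For $s\neq s'$, the convex hull of $J_s\cup J_{s'}$ is not heavy, by the choice of the family. If the members in this hull have lengths $t_i$ with sum $T$, it follows that
\[\omega(T+|u_s-u_{s'}|)>\sum_i\omega(t_i)=\omega(T)+\frac1{2\ell}\sum_it_i\log\frac T{t_i}\geq\omega(T)+\frac{\min\{t_s,t_{s'}\}}{2\ell}.\]
Hence, with $\delta=1/(4\ell)$,
\begin{equation}\label{eq:sep}
|u_s-u_{s'}|>\delta\min\{t_s,t_{s'}\}.
\end{equation}
In particular, no two members are adjacent. Since $J_s\neq J$, we can extend $J_s$ by one uncovered cell. The result is not heavy, so $\pi(J_s)\leq4\alpha\Lambda t_s$. Apply the induction hypothesis to $J_s$ and $4\alpha\Lambda$, and extend the resulting function $G_s$ to $J$ by constants on either side.

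Let $\tau_s$ be the power of 2 in $[\Lambda t_s,2\Lambda t_s)$. Let $\psi_s$ be the function that equals $0$ to the left of $u_s-\delta t_s$, equals $y_s$ at $u_s$, equals $\tau_s$ to the right of $u_s+\delta t_s$, and interpolates linearly in between. The heights $y_s\in[0,\tau_s)$ are chosen below. Put
\[G(x)=\sum_s\big(\psi_s(u(x))+G_s(x)\big).\]
By~\eqref{eq:total}, $G\leq2\pi(J)/\alpha+\pi(J)/(\alpha\Lambda)\leq4\pi(J)/\alpha$. Each $\psi_s$ has slope at most $8\Lambda\ell$. By~\eqref{eq:sep}, a point lies in at most five of the ranges $[u_s-\delta t_s,u_s+\delta t_s]$ for each value of $\lfloor\log t_s\rfloor$. Thus $G$ has slope $O(\Lambda\ell^2)\leq\Lambda^2/2$ outside the members. On $J_s$ we have $G=G_s+C_s$ for a constant $C_s$. So $G$ is $(\Lambda^2/2)$-Lipschitz.

Again by~\eqref{eq:sep}, $C_s-y_s$ depends only on those $y_{s'}$ for which $t_{s'}>t_s$. Working in order of decreasing length, we can therefore choose the heights so that
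\[\min J_s-\min J+C_s\in\tau_s\Z\qquad\text{for every }s.\]
The left side of the first equation in~\eqref{eq:expansion} always lies in $[0,5|J|]$, which settles the case $k=0$. If $k\geq1$, then $[m,m+1]$ lies in some $J_s$, and
\[m-\min J+G(m)=a\tau_s+\big(m-\min J_s+G_s(m)\big)\]
with $a\in\N$ and $a\tau_s\leq5|J|$. By~\eqref{eq:total}, $1+a\leq6|J|/(\Lambda t_s)$. The induction hypothesis with $k-1$ now gives~\eqref{eq:expansion}, proving the claim.

\medskip
Apply the claim with $J=[0,3\beta]$ and $\alpha=100/(3\beta)$, so that $G\leq\beta/8$. Extend $G$ to $\R$ by constants, set $\varphi(m)=m+\lfloor G(m)\rfloor$ for $m\in\Z$, and interpolate linearly. Then (i) and (ii) hold. For (iii), take the largest $k$ that the claim allows for $m$. Then $k\leq N^2+1$ and $\pi(m)<\alpha(4\Lambda)^{k+1}$, so the logarithm of the product in~\eqref{eq:expansion} is at most $\log(1/\pi(m))+O(N^2)$. Apply Observation~\ref{obs:cost}(iii) to the $k+1$ terms of $\varphi(m)=\lfloor v\rfloor+\sum a_i2^{d_i}$.
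\end{proof}

For the rest of this section, let $Y\subseteq\R^n$ be any periodic set, and let $\lambda$ be any locally finite periodic Borel measure that is positive on every dyadic cube. No implicit constant depends on $Y$ or $\lambda$. A \emph{level-$t$ cube} is a half-open dyadic cube of side $2^{-t}$. If $Q$ is the level-$t$ cube containing $z$, we put
\[V(z,t)=\log\frac1{\lambda(Q)}.\]
Our maps must fix $Y$, so they can compress $z$ only beyond the precision
\[\rho(z)=\min\Big\{R,\ \max\Big\{R_0,\ \Big\lceil\log\frac1{d(z,Y)}\Big\rceil\Big\}\Big\}.\]
Note that $d(z,Y)\geq2^{-\rho(z)}$ if $\rho(z)<R$, and that $d(z,Y)\leq2^{1-\rho(z)}$ if $\rho(z)>R_0$.

Compressing the coordinates separately would charge several times for information that they share. To avoid this, we read the coordinates at staggered precisions and first apply a small random perturbation. Put
\[j_-=R_0/\ell+1,\qquad j_+=R/\ell,\qquad j(z)=\lceil(\rho(z)+3)/\ell\rceil\geq j_-,\qquad a_i(j)=j\ell+(i-1)L.\]
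A \emph{$j$-box} is a product of half-open dyadic intervals of lengths $2^{-a_1(j)},\ldots,2^{-a_n(j)}$. Cutting its $i$th side into $\beta$ equal parts divides it into \emph{$i$-slabs}.

\begin{lemma}\label{lem:decouple}
There is a periodic homeomorphism $S$ that fixes $Y$ pointwise and has $D(S)\leq1$ and $\|S-\id\|\leq2^{-R_0-1}$, together with subprobability distributions $\pi_{P,i}$ on the $i$-slabs of each $j$-box $P$, for $j_-\leq j<j_+$, such that the following holds. The distributions are invariant under $\Z^n$, and for every $z\in\R^n$,
\begin{equation}\label{eq:decouple}
\sum_{j(z)\leq j<j_+}\ \sum_{i=1}^n\log\frac1{\pi_{j,i}(S(z))}\leq V(z,R)-V(z,\rho(z))+O(N^5\log N).
\end{equation}
Here $\pi_{j,i}(x)$ is the mass of the $i$-slab containing $x$ in the $j$-box containing $x$.
\end{lemma}
\begin{proof}
All levels in this proof are multiples of $\ell_0$ in $[j_-\ell,R]$. The \emph{children} of a level-$t$ cube are the level-$(t+\ell_0)$ cubes in it. We need only consider points with $j(z)<j_+$.

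\medskip\noindent\emph{Classes.} Classify these points by the level $t_0=j(z)\ell$ and the integers
\[b_t=\min\big\{n\ell_0,\ \lceil V(z,t+\ell_0)-V(z,t)\rceil\big\}\qquad(t_0\leq t<R).\]
There are $2^{O(N^3\log N)}$ classes, each periodic. If $Z$ is a class, then at most $2^{b_t}$ children of any level-$t$ cube meet $Z$. Indeed, unless $b_t=n\ell_0$, each such child carries at least a $2^{-b_t}$ fraction of the mass of its parent. For $z\in Z$ we have $d(z,Y)\geq8\cdot2^{-t_0}$ and
\begin{equation}\label{eq:sumb}
\sum_tb_t\leq V(z,R)-V(z,\rho(z))+N^3.
\end{equation}
For a given class and a vector $a\in(\ell_0\N)^n$, define
\[F_a(t)=\sum_{t_0\leq s<t}b_s+\sum_{i=1}^n(a_i-t)^+\qquad\text{and}\qquad\Phi(a)=\min_{t_0\leq t\leq R}F_a(t).\]

\noindent\emph{The perturbation.} Let $\theta(x)=\prod_i(1-|x_i|)^+$. For each level $t<R$ and each $v\in2^{-t}\Z^n$ modulo $\Z^n$, choose $\xi_{t,v}$ independently and uniformly from $[-1,1]^n$. Put
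\[f_t(x)=\frac{2^{-t}}R\sum_{\substack{v\in2^{-t}\Z^n\\ d(v,Y)\geq2^{-t}}}\theta(2^t(x-v))\,\xi_{t,v},\qquad S_t=\id+\sum_{s<t}f_s,\qquad S=S_R.\]
Each $f_t$ vanishes on $Y$, is bounded by $2^{-t}/R$, and is $(2n/R)$-Lipschitz. There are at most $N^3$ levels, so $S_t-\id$ is $\frac12$-Lipschitz. Thus every $S_t$ is a periodic homeomorphism with $D(S_t)\leq1$. Also, $S$ fixes $Y$ and satisfies the required bound on $\|S-\id\|$.

\medskip\noindent\emph{Counting.} Fix a class $Z$, an index $j$ with $t_0\leq j\ell<R$, and a $j$-box $P$ with center $y$. Write $a=a(j)$. For $t\geq t_0$, call a level-$t$ cube \emph{alive} if it contains a point $z\in Z$ with
\[|S_t(z)_i-y_i|\leq2^{-a_i}+2^{-t}\qquad\text{for all }i,\]
and let $m_t$ be the number of such cubes. The bound on $f_t$ shows that the parent of an alive cube of level greater than $t_0$ is alive. It also shows that, if $z\in Z$ and $S(z)\in P$, then the level-$t$ cube containing $z$ is alive for every $t\geq t_0$. Since $a_i\geq t_0$ and $D(S_{t_0})\leq1$, we have $m_{t_0}=O(1)$, and all alive cubes lie in a set of diameter $O(2^{-t_0})<1$.

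Let $t<R$, and condition on the functions $f_s$ with $s<t$. Let $Q$ be an alive level-$t$ cube, let $Q'$ be a child meeting $Z$, and fix $z'\in Q'\cap Z$. If $Q'$ is alive, then
\[|S_t(z')_i+f_t(z')_i-y_i|\leq4\cdot2^{-t-\ell_0}\]
for every $i$ with $a_i>t$. All vertices $v$ of $Q$ occur in the sum defining $f_t$, and one of them has $\theta(2^t(z'-v))\geq2^{-n}$. So each of these inequalities has probability at most $2^{n+2}R2^{-\ell_0}$, and they are independent for different $i$. Since
\[F_a(t+\ell_0)-F_a(t)=b_t-\ell_0\,|\{i\mid a_i>t\}|,\]
the number $X_Q$ of alive children of $Q$ has mean at most $R^{O(1)}2^{F_a(t+\ell_0)-F_a(t)}$.

The variable $X_Q$ lies in $[0,U]$, where $U=2^{n\ell_0}$, and depends only on the $\xi_{t,v}$ at the vertices of $Q$. Sorting the alive cubes by the parities of their coordinates gives $2^n$ families of independent variables. Since $\mathbb E\exp(X_Q/U)\leq\exp(2\,\mathbb EX_Q/U)$, the sum over one family exceeds twice its mean plus $UR^2$ with probability at most $\exp(-R^2)$. Therefore
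\[m_{t+\ell_0}\leq R^{O(1)}\big(2^{F_a(t+\ell_0)-F_a(t)}m_t+2^{n\ell_0}\big),\]
except with probability at most $2^n\exp(-R^2)$. Modulo $\Z^n$, there are $2^{O(R)}$ choices of $Z$, $j$, $P$, and $t$. We fix an outcome for which the inequality holds for all of them. Iterating it over at most $N^3$ levels gives
\[\log m_t\leq F_a(t)-\min_{t_0\leq s\leq t}F_a(s)+O(N^3\log N)\leq F_a(t)-\Phi(a)+O(N^3\log N).\]
Let
\[\delta_i(t)=F_{a+\ell e_i}(t)-F_a(t)=\min\{\ell,(a_i+\ell-t)^+\}.\]
The image under $S$ of a level-$t$ cube meets at most $4\cdot2^{\delta_i(t)}$ of the $i$-slabs of $P$. Multiplying by $m_t$ and minimizing over $t$, we see that the number of $i$-slabs of $P$ that meet $S(Z)$ is at most
\[2^{\Phi(a+\ell e_i)-\Phi(a)+O(N^3\log N)}.\]

Let $\pi_{P,i}$ be the average, over all classes $Z$, of the uniform distribution on the $i$-slabs of $P$ that meet $S(Z)$. A class contributes zero if there are no such slabs. For $z\in Z$ and $j(z)\leq j<j_+$, we obtain
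\begin{equation}\label{eq:slab}
\log\frac1{\pi_{j,i}(S(z))}\leq\Phi(a(j)+\ell e_i)-\Phi(a(j))+O(N^3\log N).
\end{equation}

\noindent\emph{Summation.} Let $\tau_j$ be the largest level at which $F_{a(j)}$ attains its minimum. Since $F_{a(j+1)}-F_{a(j)}$ is nonincreasing, $\tau_{j+1}\geq\tau_j$.

Suppose that $\tau_{j+1}-\tau_j<L-\ell$, and again write $a=a(j)$. The function $\delta_i$ varies only on $[a_i,a_i+\ell]$, and these ranges are at least $L-\ell$ apart. So there is an index $i_0$ such that $\delta_i(\tau_j)=\delta_i(\tau_{j+1})$ for all $i\neq i_0$. Bound $\Phi(a+\ell e_i)$ using the level $\tau_j$ when $i\neq i_0$, and using the level $\tau_{j+1}$ when $i=i_0$. This gives
\[\sum_i\big(\Phi(a+\ell e_i)-\Phi(a)\big)\leq F_a(\tau_{j+1})+\sum_i\delta_i(\tau_{j+1})-\Phi(a)=\Phi(a(j+1))-\Phi(a(j)).\]
There are at most $R/(L-\ell)\leq2N$ other values of $j$. For each of them, the leftmost expression is at most $n\ell$ and the rightmost is nonnegative. Summing~\eqref{eq:slab} over at most $N^2$ values of $j$ thus bounds the left side of~\eqref{eq:decouple} by $\Phi(a(j_+))+O(N^5\log N)$. Finally, $\Phi(a(j_+))\leq F_{a(j_+)}(R)\leq\sum_tb_t+n^2L$, and~\eqref{eq:sumb} completes the proof.
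\end{proof}

We now realize the codes of Lemma~\ref{lem:decouple} by a homeomorphism. Neighboring boxes use unrelated codes, and the estimate must also hold where one code gives way to another. We therefore join the codes by a maximum, so that each coordinate of each point is governed exactly by one of them.

\begin{lemma}\label{lem:compress}
There is a periodic homeomorphism $g$ that fixes $Y$ pointwise, has $D(g)=O(N^5)$ and $\|g-\id\|\leq2^{-R_0}$, and satisfies, for every $z\in\R^n$,
\[I_\nu(g(z),R)\leq I_\nu(z,\rho(z))+V(z,R)-V(z,\rho(z))+O(N^5\log N).\]
\end{lemma}
\begin{proof}
Take $S$ and $\pi_{P,i}$ from Lemma~\ref{lem:decouple}. By \emph{$j$-coordinates} we mean those obtained by multiplying the $i$th coordinate by $2^{a_i(j+1)}$ for each $i$. In these coordinates, $(j+1)$-boxes are unit cubes and $j$-boxes are cubes of side $\beta$. The \emph{neighbors} of a $j$-box are the $3^n$ $j$-boxes at distance zero from it.

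\medskip\noindent\emph{The maps.} Fix $j$ with $j_-\leq j<j_+$, and measure distances in $j$-coordinates. For each $j$-box $P$ and each $i$, define a homeomorphism $\varphi_{P,i}$ of $\R$ as follows. If $d(P,Y)\leq\beta$, it is the identity. Otherwise, project the distributions $\pi_{P',i}$ of the neighbors $P'$ of $P$ to the $i$th axis, and average them. The result is a subprobability distribution on the unit cells of an interval $[u,u+3\beta]$ with $u\in\beta\Z$. Shift it to $[0,3\beta]$, take the map $\varphi$ of Lemma~\ref{lem:line}, and set $\varphi_{P,i}(x)=u+\varphi(x-u)$. Make these choices periodically. Define $\Gamma_j:\R^n\to\R^n$ by
\begin{equation}\label{eq:glue}
\Gamma_j(y)_i=\max_P\ \varphi_{P,i}^{-1}\Big(y_i-\tfrac12d(y,P)\Big),
\end{equation}
where $P$ ranges over all $j$-boxes.

Each term is at most $y_i-\frac12d(y,P)$, and the term for the box containing $y$ is at least $y_i-\beta/8$. Hence the maximum is attained, every maximizing box has $d(y,P)\leq\beta/4$, and $\|\Gamma_j-\id\|\leq\beta/8$. It also follows that $\Gamma_j(y)=y$ whenever $d(y,Y)\leq\beta/2$.

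The map $\Gamma_j$ is $\frac32$-Lipschitz. Given $y\neq y'$, we may assume that $y'_i-y_i=|y'-y|$ for some $i$. On passing from $y$ to $y'$, every argument in~\eqref{eq:glue} for this $i$ increases by at least $\frac12|y'-y|$. So
\[\Gamma_j(y')_i-\Gamma_j(y)_i\geq\frac{|y'-y|}{2\Lambda^2}.\]
Thus $\Gamma_j$ is a bi-Lipschitz embedding. Its image is closed, and is open by invariance of domain, so $\Gamma_j$ is a homeomorphism of $\R^n$.

Now express all these maps in the original coordinates, and put
\[T=\Gamma_{j_-}^{-1}\circ\Gamma_{j_-+1}^{-1}\circ\cdots\circ\Gamma_{j_+-1}^{-1}\qquad\text{and}\qquad g=T\circ S.\]
The norms given by the various $j$-coordinates are proportional to one another. In any of them, $T$ has distortion $O(N^2\log\Lambda)=O(N^4)$. Returning to the original norm adds at most $nL$. Hence $D(T)$ and $D(g)$ are $O(N^5)$. The map $g$ is periodic and fixes $Y$. Since $\Gamma_j^{-1}$ moves points by at most $2^{-j\ell}/8$, we also have $\|g-\id\|\leq2^{-R_0}$.

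\medskip\noindent\emph{The cost of an image point.} Fix $z$, and write $\rho=\rho(z)$. Let $P_j$ be the $j$-box containing $S(z)$, and let $c_j$ be its lower corner. Put
\[x_{j_+}=c_{j_+}\qquad\text{and}\qquad x_j=\Gamma_j^{-1}(x_{j+1})\quad(j_-\leq j<j_+).\]
By downward induction, in $j$-coordinates we have $|x_{j+1}-c_{j+1}|\leq2$ and $|x_j-c_j|\leq\beta/8+2+\beta\leq2\beta$.

Fix $j$, work in $j$-coordinates, and abbreviate $x_j,x_{j+1},c_j,c_{j+1}$ to $y,x,c,c'$. For each $i$, let $P^i$ attain the maximum in~\eqref{eq:glue}, and write $\varphi_i=\varphi_{P^i,i}$. Since $d(P^i,P_j)\leq\beta/4+\beta/8+2<\beta$, the box $P^i$ is a neighbor of $P_j$. We have
\[\varphi_i(x_i)=y_i-\tfrac12d(y,P^i).\]
In the maximum norm, $d(y,P^i)$ is either zero or the distance from one coordinate of $y$ to an endpoint of the corresponding side of $P^i$. So the vector of these distances is $\Omega(y-c)+\beta k$, where each row of the matrix $\Omega$ is zero or a signed standard basis vector, and $k\in\Z^n$ has $|k|\leq2$. Next, $c'$ is an integer point and $|x-c'|\leq2$. By Lemma~\ref{lem:line}(ii),
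\[\varphi_i(x_i)=\varphi_i(c'_i)+s_i(x_i-c'_i)+o_i\]
for integers $1\leq s_i\leq\Lambda^2$ and $o_i=O(\Lambda^2)$. Set $v_i=\varphi_i(c'_i)-c_i$, where subscripts $i$ denote coordinates. Combining these equations gives
\[y-c=\big(\id-\tfrac12\Omega\big)^{-1}\Big(\diag(s_1,\ldots,s_n)(x-c')+v+o+\tfrac\beta2k\Big).\]
The inverse exists because $\Omega$ has operator norm at most 1, and it belongs to a finite set of rational matrices that depends only on $n$. In particular, every $x_j$ is rational. Changing between $j$-coordinates and the original coordinates alters costs by $O(\log R)$. So Observation~\ref{obs:cost} yields, with the points $x_j$ and $c_j$ now in the original coordinates,
\begin{equation}\label{eq:recur}
\cost(x_j-c_j)\leq\cost(x_{j+1}-c_{j+1})+\sum_i\cost(v_ie_i)+O(N^2).
\end{equation}

Each $v_i$ is an integer with $|v_i|\leq2\beta$, so $\cost(v_ie_i)=O(\ell)$. When $j\geq j(z)$ there is a better bound. In this case $d(S(z),Y)\geq\frac12d(z,Y)\geq4\cdot2^{-j\ell}$ in the original coordinates, and every point of $P^i$ is within $2\cdot2^{-j\ell}$ of $S(z)$. Thus $d(P^i,Y)\geq2\beta$ in $j$-coordinates. Therefore $\varphi_i$ was obtained from Lemma~\ref{lem:line}, using a distribution that includes $\pi_{P_j,i}$ with coefficient $3^{-n}$. It follows that
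\[\cost(v_ie_i)\leq\log\frac1{\pi_{j,i}(S(z))}+O(N^2\log N).\]
Let $j_*=\max\{j_-,\lfloor(\rho-nL)/\ell\rfloor\}$. Then $j_*<j_+$, $|j_*\ell-\rho|=O(L)$, and $0\leq j(z)-j_*=O(L/\ell)$. Summing~\eqref{eq:recur} over $j_*\leq j<j_+$ and using~\eqref{eq:decouple}, we get
\begin{equation}\label{eq:totalcost}
\cost(x_{j_*}-c_{j_*})\leq V(z,R)-V(z,\rho)+O(N^5\log N).
\end{equation}

\noindent\emph{The coarse scales.} Suppose that $j_-\leq j<j_*$. Then $\rho>R_0$, so $d(S(z),Y)\leq2^{2-\rho}$. In $j$-coordinates this distance is at most $2^{j_*\ell+(n-1)L+2-\rho}\leq1$, and $x_{j_*}$ is within 3 of $S(z)$. So $\Gamma_j$ fixes $x_{j_*}$. We conclude that $T(c_{j_+})=x_{j_*}$. Since $|S(z)-c_{j_+}|\leq2^{-R}$, this gives $|g(z)-x_{j_*}|\leq2^{-R+O(L)}$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:last}
I_\nu(g(z),R)\leq w_\nu(x_{j_*})+O(L)\leq w_\nu(c_{j_*})+\cost(x_{j_*}-c_{j_*})+O(L).
\end{equation}

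Finally, $|S(z)-z|\leq2^{3-\rho}$. This follows from the bound on $\|S-\id\|$ if $\rho=R_0$, and otherwise from the facts that $S$ fixes $Y$ and $D(S)\leq1$. Hence $P_{j_*}$ contains a ball of radius $2^{-\rho-O(L)}$ whose center is within $2^{-\rho+O(L)}$ of $z$. Lemma~\ref{lem:reg} and Observation~\ref{obs:cost}(iv) give $w_\nu(c_{j_*})\leq I_\nu(z,\rho)+O(L)$. Together with~\eqref{eq:totalcost} and~\eqref{eq:last}, this proves the lemma.
\end{proof}

\section{Conjugacy of Absorbing Measures}\label{sec:conj}

Lemma~\ref{lem:compress} gives an inequality in only one direction. To obtain both, we apply it alternately to two absorbing measures $\mu$ and $\nu$, each time fixing the points at which the opposite inequality is to be preserved. We keep the parameters $N$, $R$, and $R_0$ of Section~\ref{sec:comp}.

\begin{definition}
A periodic bi-Lipschitz homeomorphism $h$ is \emph{$(k,\eta)$-good from $\mu$ to $\nu$} if, for all $x\in\R^n$,
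\[I_\mu(x,R)\leq k\implies I_\nu(h(x),R)\leq I_\mu(x,R)+\eta.\]
We allow $k=\infty$.
\end{definition}

Although this definition mentions only the precision $R$, it also controls lower precisions.

\begin{observation}\label{obs:lower}
Let $h$ be $(k,\eta)$-good from $\mu$ to $\nu$, and let $D(h)\leq D\leq r\leq R$. Then every $x$ satisfies
\[I_\mu(x,r)\geq k-O(\log R)\qquad\text{or}\qquad I_\nu(h(x),r)\leq I_\mu(x,r)+\eta+O(D+\log R).\]
\end{observation}
\begin{proof}
By Lemma~\ref{lem:reg}, some $q\in B(x,2^{-r})$ has $I_\mu(q,R)\leq w_\mu(q)\leq I_\mu(x,r)+O(\log R)$. If $I_\mu(q,R)>k$, then the first alternative holds. Otherwise $I_\nu(h(q),R)\leq I_\mu(q,R)+\eta$. Since $|h(q)-h(x)|\leq2^{D-r}$, Lemma~\ref{lem:reg} gives the second alternative.
\end{proof}

\begin{lemma}\label{lem:step}
Let $k\in\R$, $0<\Delta\leq\eta$, and $D(h)\leq D\leq R_0$. Suppose that
\begin{enumerate}[(i)]
\item $h$ is $(k,\eta)$-good from $\mu$ to $\nu$,
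\item $h^{-1}$ is $(k+\Delta,\eta)$-good from $\nu$ to $\mu$, and
\item $I_\nu(h(x),R_0)\leq I_\mu(x,R_0)+\eta$ for all $x$.
\end{enumerate}
Then there is a periodic homeomorphism $g$, with $D(g)=O(N^5)$ and $\|g-\id\|\leq2^{-R_0}$, such that $g\circ h$ is $(\infty,\eta+O(D+N^5\log N))$-good from $\mu$ to $\nu$, and $(g\circ h)^{-1}$ is $(k+\Delta,\eta)$-good from $\nu$ to $\mu$.
\end{lemma}
\begin{proof}
Let $Y=\{y\mid I_\nu(y,R)\leq k+\Delta\}$, and let $\lambda(E)=\sum_{m\in\Z^n}\mu(h^{-1}(E)+m)$. By Lemma~\ref{lem:reg}, $\lambda$ is positive on every cube. If $Q$ is the level-$r$ cube containing $h(x)$, then $h^{-1}(Q)$ lies in $B(x,2^{D-r})$ and contains a ball of radius $2^{-r-D-2}$. Its integer translates are disjoint. So Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:V}
V(h(x),r)=I_\mu(x,r)+O(D+\log R)\qquad(R_0\leq r\leq R).
\end{equation}
Let $g$ be given by Lemma~\ref{lem:compress}. Since $g$ fixes $Y$ pointwise, the assertion about $(g\circ h)^{-1}$ follows from (ii).

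Now let $x\in\R^n$, $z=h(x)$, and $\rho=\rho(z)$. We claim that
\begin{equation}\label{eq:front}
I_\nu(z,\rho)\leq I_\mu(x,\rho)+\eta+O(D+\log R).
\end{equation}
If $\rho=R_0$, this follows from (iii). Otherwise $d(z,Y)\leq2^{1-\rho}$, so Lemma~\ref{lem:reg} gives $I_\nu(z,\rho)\leq k+\Delta+O(\log R)$. Since $\Delta\leq\eta$, either alternative of Observation~\ref{obs:lower} then implies~\eqref{eq:front}. Substituting~\eqref{eq:V} and~\eqref{eq:front} into the conclusion of Lemma~\ref{lem:compress} yields
\[I_\nu(g(h(x)),R)\leq I_\mu(x,R)+\eta+O(D+N^5\log N).\qedhere\]
\end{proof}

The increment $\Delta$ is not added to the error in Lemma~\ref{lem:step}. This is what allows us to iterate the lemma and prove our main theorem.

\begin{theorem}\label{thm:main}
For any two absorbing measures $\mu$ and $\nu$ on $\R^n$, there are a homeomorphism $h\in\cH$ and a constant $C$ such that, for all $x,y\in\R^n$ and all real $r\geq2$,
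\begin{equation}\label{eq:mainlip}
|x-y|=2^{-r}\implies2^{-r-Cr^{8/9}}\leq|h(x)-h(y)|\leq2^{-r+Cr^{8/9}}
\end{equation}
and
\begin{equation}\label{eq:mainmeas}
\left|\log\frac{\nu(B(h(x),2^{-r}))}{\mu(B(x,2^{-r}))}\right|\leq Cr^{17/18}+C\log(2+|x|).
\end{equation}
\end{theorem}
\begin{proof}
Let $N_0$ be a large power of 2. For $N=N_0,2N_0,4N_0,\ldots$, we construct a periodic homeomorphism $h_N$ and numbers $D_N$ and $\eta_N$ such that $D(h_N)\leq D_N$ and
\begin{equation}\label{eq:epoch}
|I_\nu(h_N(x),N^6)-I_\mu(x,N^6)|\leq\eta_N\qquad\text{for all }x.
\end{equation}
We begin with $h_{N_0}=\id$, $D_{N_0}=0$, and $\eta_{N_0}=O(N_0^6)$.

Suppose that $h_{N/2}$ has been constructed. Let $M=\lceil N^{1/3}\rceil$, and choose $\Delta=O(R/M)$ so that $I_\mu(\cdot,R)$ and $I_\nu(\cdot,R)$ are everywhere at most $M\Delta$. Starting from $h=h_{N/2}$ and $k=-2\Delta$, we apply Lemma~\ref{lem:step} a total of $M+2$ times. Between applications we replace
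\[(\mu,\nu,h,k)\qquad\text{by}\qquad(\nu,\mu,(g\circ h)^{-1},k+\Delta)\]
and increase $\eta$ as in the conclusion of the lemma.

We check the hypotheses. Every map that occurs has distortion at most
\[D_N=D_{N/2}+O(MN^5).\]
Thus $D_N=O(N^{16/3})$, with a constant independent of $N_0$, and $D_N\leq R/256$ if $N_0$ is large enough. Conditions (i) and (ii) are vacuous at the first application, because $k+\Delta<0$. At each later application they follow from the conclusion of the preceding one. For (iii), note that each application changes the current map and its inverse by at most $2^{D_N-R_0}$. So the current map from $\mu$ to $\nu$ stays within $(M+2)2^{D_N-R_0}$ of $h_{N/2}$. By~\eqref{eq:epoch} for $N/2$ and Lemma~\ref{lem:reg}, condition (iii) holds throughout, in both directions, if we start with $\eta=\eta_{N/2}+\Delta+O(D_N+\log R)$.

The last application has $k+\Delta=M\Delta$, so afterward the inequalities in both directions hold at all points. Let $h_N$ be the resulting map from $\mu$ to $\nu$. It satisfies~\eqref{eq:epoch} with
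\[\eta_N=\eta_{N/2}+\Delta+O\big(M(D_N+N^5\log N)\big)=\eta_{N/2}+O(N^{17/3}).\]
Hence $\eta_N=O(N^{17/3})$.

Both $\|h_N-h_{N/2}\|$ and $\|h_N^{-1}-h_{N/2}^{-1}\|$ are at most $(M+2)2^{D_N-(N/2)^6}$. So the maps $h_N$ and their inverses converge uniformly, and $h=\lim h_N$ is a periodic homeomorphism. For large $N$ we have $\|h-h_N\|\leq2^{-N^6/2}$.

Given a large $r$, choose $N$ with $4r\leq N^6<256r$. Then $\|h-h_N\|\leq2^{-2r}$ and $D_N=O(r^{8/9})$, which gives~\eqref{eq:mainlip}. Apply Observation~\ref{obs:lower} with $k=\infty$ to $h_N$ and its inverse, and use Lemma~\ref{lem:reg} to replace $h_N$ by $h$. We obtain
\[|I_\nu(h(x),r)-I_\mu(x,r)|\leq\eta_N+O(D_N+\log r)=O(r^{17/18}).\]
Corollary~\ref{cor:deperiod} turns this into~\eqref{eq:mainmeas}. The remaining bounded range of $r$ is covered by enlarging $C$, using compactness modulo $\Z^n$ for~\eqref{eq:mainlip} and Lemma~\ref{lem:reg} for~\eqref{eq:mainmeas}. Finally,~\eqref{eq:mainlip} shows that $h\in\cH$.
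\end{proof}

Neither the statement nor the proof of Theorem~\ref{thm:main} uses computability. Its algorithmic consequences come from Observation~\ref{obs:examples}.

\begin{corollary}\label{cor:oracle}
For every oracle $A$ there are $g_A,h_A\in\cH$ such that, for all $x\in\R^n$ and $r\geq2$, the three quantities
\[\K^A_r(x),\qquad\K_r(h_A(x)),\qquad\log\frac1{\gamma(B(g_A(x),2^{-r}))}\]
agree to within $O(r^{17/18}+\log(2+|x|))$. In particular, for every $x\in\R^n$,
\[\dim^A(x)=\dim(h_A(x))=\dimloc\gamma(g_A(x))\]
and
\[\Dim^A(x)=\Dim(h_A(x))=\Dimloc\gamma(g_A(x)).\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the pairs $(\bm^A,\bm)$ and $(\bm^A,\gamma)$, and use Corollary~\ref{cor:deperiod}.
\end{proof}

The main theorem of~\cite{LutLut20} identifies the local dimensions of every locally optimal outer measure with $\dim$ and $\Dim$. The single homeomorphism $g_\emptyset$ therefore carries the local dimensions of all these outer measures to those of $\gamma$.

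\section{Point-to-Set Principles without Oracles}\label{sec:p2s}

We recall the point-to-set principle.

\begin{theorem}[\cite{LutLut18}]\label{thm:p2s}
For every nonempty $E\subseteq\R^n$,
\[\dimH(E)=\min_{A\subseteq\N}\,\sup_{x\in E}\dim^A(x)\qquad\text{and}\qquad\dimP(E)=\min_{A\subseteq\N}\,\sup_{x\in E}\Dim^A(x).\]
\end{theorem}

Corollary~\ref{cor:oracle} lets us keep one dimension function and move the set instead.

\begin{theorem}\label{thm:newp2s}
For every nonempty $E\subseteq\R^n$,
\[\dimH(E)=\min_{h\in\cH}\,\sup_{x\in E}\dim(h(x))=\min_{h\in\cH}\,\sup_{x\in E}\dimloc\gamma(h(x))\]
and
\[\dimP(E)=\min_{h\in\cH}\,\sup_{x\in E}\Dim(h(x))=\min_{h\in\cH}\,\sup_{x\in E}\Dimloc\gamma(h(x)).\]
\end{theorem}
\begin{proof}
For every $h\in\cH$, Theorem~\ref{thm:p2s} gives $\dimH(E)=\dimH(h(E))\leq\sup_{x\in E}\dim(h(x))$. If $A$ attains the minimum for $E$ in Theorem~\ref{thm:p2s}, then equality holds for $h=h_A$. The formula with $\gamma$ follows because $\dim(y)=\dimloc\gamma(g_\emptyset(y))$ and $\cH$ is a group. The argument for packing dimension is the same.
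\end{proof}

The formulas with $\gamma$ are classical statements. They have the form of Cutler's weak duality principle~\cite{Cutl95}, but with one fixed measure. They also provide universal sets.

\begin{corollary}\label{cor:universal}
For $0\leq s\leq n$, the set $U_s=\{x\mid\dimloc\gamma(x)\leq s\}$ has Hausdorff dimension $s$. An arbitrary set $E\subseteq\R^n$ has $\dimH(E)\leq s$ if and only if $h(E)\subseteq U_s$ for some $h\in\cH$. The same statements hold for packing dimension and the set $\{x\mid\Dimloc\gamma(x)\leq s\}$.
\end{corollary}
\begin{proof}
The equivalence restates Theorem~\ref{thm:newp2s}. Taking $E=U_s$ and $h=\id$ gives $\dimH(U_s)\leq s$. Taking any $E$ of dimension $s$ gives the reverse inequality. Packing dimension is treated in the same way.
\end{proof}

We close with a limitation. Our homeomorphisms mix the coordinates, and the complexities of \emph{pairs} of points do retain a dependence on the oracle. In particular, when $n=2$, the map $h_A$ of Corollary~\ref{cor:oracle} cannot always have the form $(x,y)\mapsto(h(x),h(y))$.

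\begin{observation}
There is an oracle $A$ for which no periodic quasi-Lipschitz homeomorphism $h$ of $\R$ satisfies $\K_r(h(x),h(y))\leq\K^A_r(x,y)+o(r)$ uniformly on $[0,1]^2$.
\end{observation}
\begin{proof}
Let $r$ be large and even, and let $G_r=2^{-r}\Z\cap[0,1)$. Let $T_r$ consist of the points of $2^{-r}\Z^2$ within $2^{1-r}$ of a rational point of complexity at most $1.6r$, so that $|T_r|=O(2^{1.6r})$. Consider the maps $\varphi:G_r\to2^{-r}\Z\cap[-r,r]$ that are at most $2^{r/40}$-to-one. There are $2^{O(r2^r)}$ of them, and for each, $(\varphi\times\varphi)^{-1}(T_r)$ has at most $2^{1.7r}$ elements. A uniformly random list of $2^{1.5r}$ points of $G_r^2$ lies in a given such preimage with probability at most $2^{-0.3r2^{1.5r}}$. So some list lies in none of them.

Let $A$ encode one such list for each large even $r$. The points on the list for $r$ have $\K^A_r\leq1.5r+O(\log r)$. If $h$ satisfied the stated inequality, then for large $r$, rounding its values to $2^{-r}\Z$ would give a map $\varphi$ of the above kind for which $\varphi\times\varphi$ sends the whole list into $T_r$. This is a contradiction.
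\end{proof}

\begin{thebibliography}{99}

\bibitem{BalKel23} R.~Balka and T.~Keleti. Lipschitz images and dimensions. arXiv:2308.02639.

\bibitem{Cutl95} C.~D. Cutler. Strong and weak duality principles for fractal dimension in Euclidean space. \emph{Math. Proc. Cambridge Philos. Soc.} 118, 1995.

\bibitem{LiVit19} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, fourth edition, 2019.

\bibitem{LutLut18} J.~H. Lutz and N.~Lutz. Algorithmic information, plane Kakeya sets, and conditional dimension. \emph{ACM Trans. Comput. Theory} 10(2), 2018.

\bibitem{LutLut20} J.~H. Lutz and N.~Lutz. Algorithmically optimal outer measures. arXiv preprint, 2020.

\bibitem{LutWei08} J.~H. Lutz and K.~Weihrauch. Connectivity properties of dimension level sets. \emph{Math. Log. Q.} 54, 2008.

\bibitem{Lutz17} N.~Lutz. \emph{Algorithmic Information, Fractal Geometry, and Distributed Dynamics}. PhD thesis, Rutgers University, 2017.

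\bibitem{MatSaa09} P.~Mattila and P.~Saaranen. Ahlfors--David regular sets and bilipschitz maps. arXiv:0809.4877.

\bibitem{Mayo22} E.~Mayordomo. A point to set principle for finite-state dimension. arXiv:2208.00157.

\bibitem{Miya26} K.~Miyabe. Ball codes: A coding characterization of Hausdorff and packing dimensions. arXiv:2608.29561.

\bibitem{Xi07} L.-F. Xi. Quasi-Lipschitz equivalence of fractals. \emph{Israel J. Math.} 160, 2007.

\end{thebibliography}
\end{document}
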